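# The Price of Optimism in Batch Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic Expected Improvement (OEI) replaces the Gaussian integral in multi-point Expected Improvement by its best case over all distributions with the same mean and covariance. We ask how much true Expected Improvement is lost by selecting a batch of $k$ points with this surrogate.

When the posterior mean equals the best observed value, we find the exact worst-case ratio of the two criteria for every $k$. It is $k/(\sqrt{k+1}\,m_{k+1})$, where $m_n$ is the expected maximum of $n$ independent standard normals, and only a regular simplex attains it. The batch that maximizes OEI does much better than this ratio suggests: its worst-case loss is of order $(k/\log\log k)^{1/4}$. If we require only that each candidate has a fixed positive chance of improving, the order becomes $\sqrt{k/\log k}$.

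In both settings, maximizing OEI *greedily* has a far better worst case than maximizing it exactly, with a loss of order $\sqrt{\log k/\log\log k}$. All three rates come with matching lower bounds, which hold for the squared exponential and Matérn 3/2 kernels.

## 1 Introduction

Batch Bayesian optimization minimizes an expensive function $f$ by evaluating it at $k$ points at a time. A Gaussian Process (GP) posterior summarizes the data, and an acquisition function scores each possible batch. A standard score is the multi-point Expected Improvement, which is a $k$-dimensional Gaussian integral.

Rontsis, Osborne and Goulart (2017) avoid this integral. They keep the posterior mean and covariance, discard Gaussianity, and take the most favorable expectation consistent with those moments. The result, OEI, is the value of a semidefinite program. In their experiments the two criteria have different values but similar optimizers, and they regard the joint selection of all $k$ points as an advantage over greedy heuristics.

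We examine what can be guaranteed here. How far apart can the two values be? How good is the batch that OEI selects? Is it desirable to optimize OEI exactly?

### 1.1 Expected improvement and its optimistic variant

Let $\mathcal X$ be a finite set of at least $k$ candidates, and let $\underline{y}$ be the best value observed so far. Under the posterior we can write
$$\underline y-f(x)=a_x+\langle v_x,g\rangle,\qquad g\sim\mathcal N(0,I_d).$$
We represent the incumbent by an extra index $0$ with $a_0=0$ and $v_0=0$, and set $S^+=S\cup\{0\}$. With signs chosen so that larger is better, the Expected Improvement and the OEI of a batch $S\subseteq\mathcal X$ are
$$Q(S)=\mathbb E\max_{x\in S^+}\big(a_x+\langle v_x,g\rangle\big),\qquad \bar Q(S)=\sup_\zeta\,\mathbb E\max_{x\in S^+}\big(a_x+\langle v_x,\zeta\rangle\big).\tag{1}$$
The supremum is over random vectors with $\mathbb E\zeta=0$ and $\mathbb E\zeta\zeta^T=I$. This covers every $\xi$ with mean $a$ and covariance $VV^T$, where $V$ has rows $v_x^T$: take $\zeta=V^\dagger(\xi-a)+(I-V^\dagger V)g$ with $g$ independent of $\xi$.

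Both functions increase with $S$, and $Q\le\bar Q$. Neither changes if all the $v_x$, including $v_0$, are moved by a common isometry, so we may drop the normalization $v_0=0$. The **loss** of a batch of size $k$ is
$$\operatorname{loss}(S)=\max_{|T|=k}Q(T)/Q(S),\qquad 0/0:=1 .$$

Without a condition on the means the loss is unbounded, even for $k=1$ (§3.4). We therefore consider two classes of posteriors. Let $\sigma_x=|v_x-v_0|$ be the posterior standard deviation.

- The posterior is **flat** if every $a_x=0$. This happens, for example, when all observations so far equal a constant prior mean.
- For $\beta\ge0$, it is **$\beta$-plausible** if every $a_x\ge-\beta\sigma_x$. This can be enforced by discarding candidates whose lower confidence bound, at $\beta$ standard deviations, exceeds $\underline y$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants, and a subscript $\beta$ allows dependence on $\beta$. We use two standard facts: $m_n\sim\sqrt{2\log n}$, and the expected maximum of $n$ centered Gaussians of variance at most $\sigma^2$ is at most $\sigma\sqrt{2\log n}$.

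### 1.2 Related work

For $k=1$, OEI is the bound of Scarf (1958). The multivariate bound also appears in discrete choice as the cross moment model of Mishra et al. (2012). Ahipaşaoğlu, Li and Natarajan (2019) reformulated it as a maximization over choice probabilities, and we use their formula throughout. Greedy maximization of $Q$ itself has loss at most $e/(e-1)$, by submodularity (Nemhauser et al., 1978; Wilson et al., 2018), but it requires the Gaussian integrals. We know of no earlier analysis of the loss of OEI batches.

The closest predecessor of our first theorem is due to Ambrus (2012). He showed that $\mathbb E\max_i|u_ig_i|$ is minimized over unit vectors $u$ when all the $|u_i|$ are equal. This amounts to a sharp moment comparison for two-sided maxima of independent variables. The order $\sqrt{k/\log k}$ is familiar from results of this kind, and we do not claim it. What Theorem 1 adds is the exact constant and the equality case for one-sided maxima with arbitrary correlations, where sign symmetry is unavailable.

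The regular simplex is also extremal under other normalizations. It minimizes mean width in Löwner position (Schmuckenschläger, 1999), and it maximizes the expected Gaussian maximum under unit variances (Mulgund, 2026).

Our proofs borrow three further ideas:

- the exponential race, or Gumbel-max construction (see Yellott, 1977);
- the study of Gaussian partitions through the first moments of their cells (Khot and Naor, 2013);
- the use of local optimality to obtain an enclosing ellipsoid, as in optimal design (Madan et al., 2019).

## 2 The price of optimism

A **joint** batch maximizes $\bar Q$ over all sets of size $k$. A **greedy** batch is the last term of a sequence $\emptyset=G_0\subset G_1\subset\dots\subset G_k$ in which each step adds a new point maximizing $\bar Q(G_j\cup\{x\})$. Our upper bounds hold for every way of breaking ties, and our lower bounds do not depend on ties.

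We start with the values of the two criteria. Define
$$\gamma_k=\frac{k}{\sqrt{k+1}\;m_{k+1}}\sim\sqrt{\frac{k}{2\log k}} .$$

**Theorem 1.** *For a flat posterior and any batch of size $k$,*
$$Q(S)\le\bar Q(S)\le\gamma_k\,Q(S).$$
*If $Q(S)>0$, the second inequality is an equality exactly when the $v_x$, $x\in S^+$, are the vertices of a regular simplex. Equivalently, the covariance of the batch is a multiple of $I+\mathbf 1\mathbf 1^T$.*

*Proof.* See Appendix A. ∎

In other words, no centered random vector in $\mathbb R^{k+1}$ has an expected maximum larger than $\gamma_k$ times that of the centered Gaussian with the same covariance. The constant is moderate at the batch sizes that Rontsis et al. consider:

| $k$ | 1 | 2 | 5 | 10 | 20 | 40 |
|---|---|---|---|---|---|---|
| $\gamma_k$ | 1.25 | 1.36 | 1.61 | 1.90 | 2.31 | 2.88 |

The proof rests on a lower bound for $Q$ that is valid for arbitrary means and involves only one-dimensional integrals (Lemma 6).

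**Corollary 2.** *For a $\beta$-plausible posterior and $|S|=k$, we have $\bar Q(S)\lesssim_\beta\gamma_kQ(S)$. If $\beta=0$, then $\bar Q(S)\le(1+\gamma_k)Q(S)$.*

*Proof.* Let $W$ and $\bar W$ denote $Q$ and $\bar Q$ with every $a_x$ replaced by zero. If $|a_x|\le A$ on $S$, then Theorem 1 gives
$$\bar Q(S)\le A+\gamma_kW(S)\le A+\gamma_k\big(Q(S)+A\big).\tag{2}$$
The function $(a,\sigma)\mapsto\mathbb E(a+\sigma g_1)_+$ is continuous and homogeneous. It is positive on the compact arc $\{a^2+\sigma^2=1,\ \sigma\ge0,\ a\ge-\beta\sigma\}$. Hence
$$\max\big(|a_x|,\bar Q(\{x\})\big)\le\sqrt{a_x^2+\sigma_x^2}\lesssim_\beta Q(\{x\}).\tag{3}$$
So we may take $A\lesssim_\beta Q(S)$ in (2). If $\beta=0$, then $A=\max_{x\in S}a_x$ and $W(S)$ are both at most $Q(S)$. ∎

A joint batch $S$ satisfies $Q(T)\le\bar Q(T)\le\bar Q(S)$, so these results also bound its loss. That bound has the right order for plausible posteriors. For flat posteriors it overstates the exponent by a factor of two.

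**Theorem 3.** *Let $k\ge3$. The supremum of the loss of a joint batch is*

1. *$\asymp(k/\log\log k)^{1/4}$ over flat posteriors;*
2. *$\asymp_\beta\sqrt{k/\log k}$ over $\beta$-plausible posteriors. For $\beta=0$ it lies between $\gamma_k/2$ and $\gamma_k+1$.*

*Proof.* See Appendix C for the upper bounds, and §3.1 and §3.2 for the lower bounds. ∎

One might expect greedy maximization to add an optimization error to this loss. Instead, it removes the polynomial dependence on $k$.

**Theorem 4.** *Let $k\ge3$. The supremum of the loss of a greedy batch is $\asymp\sqrt{\log k/\log\log k}$ over flat posteriors, and $\asymp_\beta\sqrt{\log k/\log\log k}$ over $\beta$-plausible posteriors.*

*Proof.* See Appendix C for the upper bound and §3.3 for the lower bound. ∎

The reason is that optimism grows with the size of the batch. Given $k$ weakly correlated points of unit variance, the best-case distribution arranges for one of them to improve by about $\sqrt k$ on nearly every draw. A truly good candidate then looks redundant. The greedy rule makes its early choices while the batch is small and the distortion is mild. Indeed, its guarantee is already secured by its first $\lceil\log(k+1)\rceil$ points.

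## 3 Worst-case analysis

We now construct the posteriors that give the lower bounds. For a probability vector $p$ on $S^+$, let $\bar a(p)$ and $\bar v(p)$ be the $p$-averages of the $a_x$ and the $v_x$, and put
$$C(p)=\sum_xp_x\,(v_x-\bar v(p))(v_x-\bar v(p))^T .$$
The formula of Ahipaşaoğlu et al. (2019), proved for completeness as Lemma 5, is
$$\bar Q(S)=\max_p\ \big\{\bar a(p)+\operatorname{tr}C(p)^{1/2}\big\}.\tag{4}$$
By Cauchy–Schwarz, for any point $c$,
$$\big(\operatorname{tr}C(p)^{1/2}\big)^2\le\operatorname{rank}C(p)\cdot\sum_xp_x|v_x-c|^2 .\tag{5}$$
In particular, a flat batch with $v_i=e_i$ for $i=0,\dots,j$ has
$$Q=m_{j+1},\qquad \bar Q=j/\sqrt{j+1},\tag{6}$$
the uniform $p$ being optimal. Since the loss is at least one, we may assume that $k$ is large in §3.1 and §3.3.

### 3.1 Joint selection with a flat mean

Let $n=k+1$ and $r=\lfloor\log_2k\rfloor$. Choose $U\in\mathbb R^{n\times r}$ with unit rows $z_0^T,\dots,z_k^T$ as follows. If $n$ is odd, three of the rows are coplanar at angles of $120^\circ$. All other rows come in pairs $\pm e_l$, spread as evenly as possible over $l=1,\dots,r$. Then $U^T\mathbf 1=0$, there are at most $2r+3$ distinct rows, and
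$$\tfrac n{2r}I\preceq U^TU\preceq\tfrac{2n}rI .$$
Set
$$K=I-\tfrac1n\mathbf 1\mathbf 1^T+\theta UU^T,\qquad\theta=\frac r{\sqrt{n\log r}} .$$
This matrix has range $\mathbf 1^\perp$ and constant diagonal $\delta=k/n+\theta>1/4$.

The incumbent and a set $D$ of $k$ decoys have vectors $v_i=Ke_i$, $i=0,\dots,k$. A further set $T$ of $2^r\le k$ candidates has vectors
$$v_\epsilon=\sqrt{\theta/(4r)}\;U\epsilon,\qquad\epsilon\in\{\pm1\}^r .$$

We have $v_i^TK^\dagger v_i=\delta$. Also $v_\epsilon v_\epsilon^T\preceq K/4$, so $v_\epsilon^TK^\dagger v_\epsilon\le1/4$. For any $p$ on $\mathcal X^+$, Cauchy–Schwarz gives
$$\big(\operatorname{tr}C(p)^{1/2}\big)^2\le\operatorname{tr}K\cdot\operatorname{tr}\big(K^\dagger C(p)\big)\le n\delta\sum_xp_x\,v_x^TK^\dagger v_x\le n\delta^2 .$$
The uniform distribution on $D^+$ attains this bound, since its covariance is $K^2/n$. Conversely, equality forces $p$ to vanish on $T$ and $C(p)^{1/2}$ to be a positive multiple of $K$. As $K$ has rank $k$, such a $p$ must charge every point of $D^+$. So $D$ is the unique joint batch.

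Since $v_i=e_i-\mathbf 1/n+\theta Uz_i$,
$$Q(D)\le m_n+\theta\sqrt{2n/r}\,\sqrt{2\log(2r+3)}\lesssim\sqrt r .$$
On the other hand,
$$Q(T)\ge\sqrt{\theta/(4r)}\;\mathbb E\|U^Tg\|_1\gtrsim\sqrt{\theta n}=\sqrt r\,(n/\log r)^{1/4}.$$
Padding $T$ to size $k$ gives $\operatorname{loss}(D)\gtrsim(k/\log\log k)^{1/4}$.

### 3.2 Joint selection with a promising candidate

Let $n=k+1$. Give the incumbent and $k$ decoys zero means and vectors $v_i=e_i-\mathbf 1/n$. Add one candidate with vector $0$ and mean $M$, where $0<M<k/(2\sqrt n)$. This posterior is $0$-plausible.

If $p$ puts mass $t$ on the added candidate, then by (5) the objective in (4) is at most
$$tM+\sqrt{1-t}\,\frac k{\sqrt n}\le\frac k{\sqrt n}-t\Big(\frac k{2\sqrt n}-M\Big).$$
If $t=0$ and $p$ omits a decoy, the objective is at most $\sqrt{(k-1)k/n}$. By (6), the decoys therefore form the unique joint batch. Its loss is at least $M/m_n$, which can be made arbitrarily close to $\gamma_k/2$.

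### 3.3 Greedy selection

Let $r=\lfloor\log_2k\rfloor$ and $H=\mathbf 1^\perp\subset\mathbb R^{r+1}$. Consider a flat posterior with three kinds of vectors:

- the *vertices* $e_i-\mathbf 1/(r+1)\in H$ for $i=0,\dots,r$, the first of which is the incumbent;
- the $2^r$ *corners* of a cube in $H$ centered at the origin, each of norm $1/10$;
- $k-r$ *noise points* of norm $\eta=1/(10k)$, orthogonal to $H$ and to each other.

*The first $r$ steps select vertices.* Suppose that $S^+$ consists of $N\le r$ vertices. By (6), adding a vertex gives the value $\sqrt N\sqrt{N/(N+1)}$. By (5), another candidate $u$ is strictly worse if $S^+$ and $u$ fit in a ball of radius less than $\sqrt{N/(N+1)}$.

For $N=1$, radius $0.55$ suffices. For $N\ge2$, center the ball at the centroid of $S^+$, whose norm is less than $N^{-1/2}$. The vertices of $S^+$ are at distance $\sqrt{1-1/N}$, and $u$ is at distance less than $2^{-1/2}+0.1<\sqrt{2/3}$.

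*The remaining steps select noise points.* Suppose that $S^+$ consists of all the vertices and some noise points. We claim that adding a corner gains nothing.

Take any $p$ on the enlarged set, and let $\pi$ be its total mass on the vertices and the corner. Let $C_{11}$ and $C_{22}$ be the diagonal blocks of $C(p)$ on $H$ and $H^\perp$. Averaging $C(p)$ with its reflection in $H$, and using concavity of $C\mapsto\operatorname{tr}C^{1/2}$, gives
$$\operatorname{tr}C(p)^{1/2}\le\operatorname{tr}C_{11}^{1/2}+\operatorname{tr}C_{22}^{1/2}\le r\sqrt{\pi/(r+1)}+\operatorname{tr}C_{22}^{1/2}.$$
Spreading the mass $\pi$ uniformly over the vertices leaves $C_{22}$ unchanged, makes the off-diagonal block zero, and attains the right-hand side. This proves the claim.

A new noise point, in contrast, has a component of length $\eta$ in the kernel of the optimal $C(p)$ for $S$. Mix it into $p$ with weight $t$. By (12) and Lemma 8 with $\lambda=h$, the new value is at least
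$$\sqrt{1-t}\,\big(\bar Q(S)+\eta\sqrt{t/2}\big),$$
which exceeds $\bar Q(S)$ for small $t>0$.

Thus $G_k$ contains no corner, and $Q(G_k)\le m_{r+1}+k\eta\lesssim\sqrt{\log r}$. The corners together have $Q\ge\sqrt r\;\mathbb E|g_1|/10$. Hence $\operatorname{loss}(G_k)\gtrsim\sqrt{\log k/\log\log k}$.

### 3.4 Standard kernels and implausible candidates

The three examples above do not need an unusual kernel. Suppose that
$$\kappa(x,x')=1-c|x-x'|^2+o(|x-x'|^2),\qquad c>0,$$
as holds for the squared exponential and Matérn 3/2 kernels. Observe $f(0)=0$, and place candidate $x$ at the input $\varepsilon(v_x-v_0)$. The posterior covariances are
$$2c\varepsilon^2\big(\langle v_x-v_0,v_{x'}-v_0\rangle+o(1)\big)\qquad(\varepsilon\to0).$$
Take a prior mean that vanishes at the origin and equals $-\sqrt{2c}\,\varepsilon a_x$ at candidate $x$. In the flat examples this is the zero mean.

Both criteria are homogeneous and depend continuously on the mean and covariance. Each example involves only finitely many strict comparisons. The lower bounds therefore persist as $\varepsilon\to0$.

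Finally, some condition on the means is necessary. Take $v_0=0$, a candidate with a sure improvement of $1/2$, and $k$ decoys with $a_i=-s^2$ and $v_i=2se_i$.

By (4), a single decoy has $\bar Q\le1$. Since $\bar Q$ is subadditive, a $j$-point batch containing the sure candidate has $\bar Q\le j-1/2$. Putting mass $s^{-2}$ on each of $j$ decoys shows that they have $\bar Q\to j$ as $s\to\infty$. For large $s$, both rules therefore select only decoys, whose Expected Improvement tends to zero.

## 4 Conclusions

For flat posteriors, OEI overstates Expected Improvement by at most $\gamma_k$, which is below three for batches of up to forty points. For large batches the method of optimization matters: in the worst case, exact maximization loses a power of $k$, while greedy maximization loses $o(\sqrt{\log k})$.

These results concern the value of one batch rather than regret over many rounds. The separation between the two rules is asymptotic, and our examples use an input dimension that grows with $k$. The worst case for a fixed kernel in a fixed dimension remains open.

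## Appendix A. The exact gap between the two criteria

This appendix proves Theorem 1 from two auxiliary results. The first is the known formula for $\bar Q$.

**Lemma 5.** *Formula (4) holds, and the supremum in (1) is attained.*

*Proof.* Given $\zeta$, let $J$ be a maximizing index and let $p$ be its law. The expectation in (1) equals $\bar a(p)+\mathbb E\langle v_J-\bar v(p),\zeta\rangle$. Applying Cauchy–Schwarz to each coordinate in an eigenbasis of $C(p)$ bounds the second term by $\operatorname{tr}C(p)^{1/2}$.

Conversely, given $p$, draw $J\sim p$ and put
$$\zeta=(C(p)^{1/2})^\dagger(v_J-\bar v(p))+\Pi g,$$
where $\Pi$ projects onto $\ker C(p)$ and $g$ is independent of $J$. This $\zeta$ is admissible, and $\mathbb E[a_J+\langle v_J,\zeta\rangle]$ equals the objective in (4). ∎

The second is a lower bound for $Q$ of the same shape. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\mathcal E$ be a standard exponential variable. Define
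$$\rho(t)=e^t\,\phi\big(\Phi^{-1}(e^{-t})\big),\qquad b(q)=\mathbb E\,\rho(q\mathcal E),\qquad\rho(0)=b(0)=0 .$$
Lemma 7 in Appendix B shows that $b^2$ is a continuous, increasing, strictly convex bijection of $[0,\infty)$.

**Lemma 6.** *Let $n=|S^+|\ge2$. For arbitrary means and every probability vector $q$ on $S^+$,*
$$Q(S)\ge\bar a(q)+\operatorname{tr}\Big(\sum_jb(q_j)^2\,(v_j-\bar v(q))(v_j-\bar v(q))^T\Big)^{1/2}.\tag{7}$$
*Moreover, $b(1/n)=m_n/(n-1)$.*

*Proof.* By continuity, assume that every $q_j>0$. After an isometry, we may also assume that the $v_j$ and $g$ lie in $\mathbb R^n$, with coordinates indexed by $S^+$.

The variables $\mathcal E_j=-\log\Phi(g_j)$ are independent standard exponentials. Let $J$ minimize $\mathcal E_j/q_j$, so that $J\sim q$.

Fix $j$, and let $T_j=\min_{i\ne j}\mathcal E_i/q_i$, attained at $J'$. Then $g_j$, $T_j$ and $J'$ are independent, $T_j$ is exponential with rate $1-q_j$, and $\mathbb P(J'=i)=q_i/(1-q_j)$. The event $J=j$ is the event $g_j>\Phi^{-1}(e^{-q_jT_j})$. Since $\mathbb E[g_j1_{\{g_j>x\}}]=\phi(x)$,
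$$\mathbb E[g_j1_{\{J=j\}}]=\int_0^\infty e^{-q_ju}\rho(q_ju)\,(1-q_j)e^{-(1-q_j)u}\,du=(1-q_j)\,b(q_j).\tag{8}$$
For $i\ne j$, the independence of $J'$ and the identity $\mathbb Eg_j=0$ then give $\mathbb E[g_j1_{\{J=i\}}]=-q_i\,b(q_j)$.

The $j$th column of $B=\mathbb E[v_Jg^T]$ is therefore $b(q_j)(v_j-\bar v(q))$. For every orthogonal matrix $\Gamma$,
$$Q(S)=\mathbb E\max_j\big(a_j+\langle v_j,\Gamma g\rangle\big)\ge\mathbb E\big[a_J+\langle v_J,\Gamma g\rangle\big]=\bar a(q)+\operatorname{tr}(\Gamma^TB).\tag{9}$$
The maximum of the last term over $\Gamma$ is $\operatorname{tr}(BB^T)^{1/2}$, which proves (7).

For uniform $q$, the index $J$ maximizes $g_j$. Summing (8) over $j$ gives $m_n=(n-1)b(1/n)$. ∎

***Proof of Theorem 1.*** Let $n=k+1$, and let $p$ be optimal in (4). We choose the rates of the race so that the weights in (7) are proportional to $p$.

Since $b^2$ is an increasing continuous bijection of $[0,\infty)$, the intermediate value theorem gives $\Lambda>0$ and a probability vector $q$ with $b(q_j)^2=\Lambda p_j$ for all $j$. By Jensen's inequality,
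$$\Lambda=\sum_jb(q_j)^2\ge n\,b(1/n)^2=\gamma_k^{-2},$$
with equality only for uniform $q$. The matrix in (7) is $\Lambda$ times the second moment of $p$ about $\bar v(q)$, so it dominates $\Lambda C(p)$. Hence
$$Q(S)\ge\sqrt\Lambda\,\operatorname{tr}C(p)^{1/2}\ge\bar Q(S)/\gamma_k .$$

By (6), a regular simplex gives equality. Conversely, suppose that equality holds and $Q(S)>0$. Then $q$ is uniform, and (9) is an equality for some $\Gamma$. Put $u_j=\Gamma^Tv_j$.

By continuity, $i$ maximizes $\langle u_j,g\rangle$ whenever $i$ maximizes $g_j$. Thus $\langle u_i-u_j,g\rangle$ vanishes on $\{g:g_i=g_j=\max_lg_l\}$. This set has nonempty interior in the hyperplane $g_i=g_j$, so $u_i-u_j=c_{ij}(e_i-e_j)$. Summing around triangles shows that all the $c_{ij}$ are equal, and the simplex is regular. ∎

## Appendix B. Convexity of the race weights

**Lemma 7.** *The function $b^2$ is a continuous, increasing, strictly convex bijection of $[0,\infty)$.*

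*Proof.* The main task is to show that $\psi(t)=\sqrt t\,\rho(t)$ is strictly convex.

*(i) Moment identities.* For $t>0$, put $x=\Phi^{-1}(e^{-t})$. Then $\rho=\phi(x)/\Phi(x)$ and $dx/dt=-1/\rho$.

Let $Y$ have density proportional to $e^{xy-y^2/2}$ on $y>0$. Set $s_j=\mathbb EY^j/\mathbb EY^{j-1}$ and $s=s_1=x+\rho$. Integration by parts and Cauchy–Schwarz give
$$s_{j+1}=x+j/s_j,\qquad 0<s_1<s_2<s_3<s_4 .\tag{10}$$
The variance of $Y$ is $V=ss_2-s^2=1-\rho s$. Differentiating in $t$,
$$\rho'=s,\qquad s'=-V/\rho .$$
So $\rho$ is strictly increasing and concave, with $\rho(0+)=0$ and $\rho(\infty)=\infty$. It follows that $b$ is finite and is a continuous increasing bijection of $[0,\infty)$.

Using (10), define $\nu\in(0,1)$ and $\omega$ by
$$\nu^2=1-\frac V{s^2}=2-\frac{s_2}s=s_2(s_3-s_2),\qquad\omega=1-\frac\rho{2ts}.$$
Then
$$4t^{3/2}\rho\,\psi''=4t\rho s-\rho^2-4t^2V=4t^2s^2(\nu^2-\omega^2),$$
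so it suffices to prove $0<\omega<\nu$.

*(ii) Bounds on $\omega$.* We have $(\rho/s)'=2-\nu^2$, and $\rho/s\to0$ as $t\to0$. Therefore
$$\omega=\frac1{2t}\int_0^t\nu(u)^2\,du\in(0,\tfrac12).\tag{11}$$
By (10), the inequality $s_3<s_4$ means that $s_3<3s_2/2$. Hence $\nu^2<s_2^2/2=s^2(2-\nu^2)^2/2$.

Multiply by $\nu^2$ and use $z(2-z)^2\le32/27$ on $[0,1]$. This gives $\nu^4<s^2$, that is, $\nu^2<\rho'$. Now (11) yields $\omega<\rho/(2t)=s(1-\omega)$, and so
$$\omega<\frac s{1+s}.$$

*(iii) A lower bound on $\nu$.* If $\nu\ge1/2$, then $\nu>\omega$ by (11). Assume that $\nu<1/2$. Then $s_2^2=(2-\nu^2)^2s^2>3s^2$.

We use a Cramér–Rao argument. Let $Z$ have density proportional to $ye^{xy-y^2/2}$ on $y>0$. It has mean $s_2$ and variance $\nu^2$. With $\ell(y)=2+xy-y^2$, integration by parts gives
$$\mathbb E[\ell(Z)F(Z)]=-\mathbb E[ZF'(Z)]$$
for polynomials $F$. Taking $F=1$, $F=y$ and $F=\ell$ in turn,
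$$\mathbb E\ell(Z)=0,\qquad\mathbb E[Z\ell(Z)]=-s_2,\qquad\mathbb E\ell(Z)^2=2+\mathbb EZ^2<3+s_2^2 .$$
Cauchy–Schwarz, applied to $Z-s_2$ and $\ell(Z)$, now gives
$$\nu^2>\frac{s_2^2}{3+s_2^2}>\frac{s^2}{1+s^2}>\Big(\frac s{1+s}\Big)^2>\omega^2 .$$
Thus $\psi$ is strictly convex.

*(iv) Conclusion.* The function $\chi(q)=\sqrt q\,b(q)=\mathbb E[\mathcal E^{-1/2}\psi(q\mathcal E)]$ is positive and strictly convex on $(0,\infty)$. Let $q=\alpha q_1+(1-\alpha)q_2$, with $q_1\ne q_2$ positive and $0<\alpha<1$. By Cauchy–Schwarz,
$$b(q)^2=\frac{\chi(q)^2}q<\frac{\big(\alpha\chi(q_1)+(1-\alpha)\chi(q_2)\big)^2}{q}\le\alpha\,b(q_1)^2+(1-\alpha)\,b(q_2)^2 .$$
Since $b$ is continuous at zero, $b^2$ is strictly convex on $[0,\infty)$. ∎

## Appendix C. Upper bounds on the loss

The idea is that if no single point increases OEI by much, then all candidates lie in a small ellipsoid. We need three auxiliary results. Throughout, $A=\max_{x\in\mathcal X}|a_x|$, and $W,\bar W$ are as in the proof of Corollary 2.

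Mixing a point $x$ into $p$ with weight $t$ changes the covariance to
$$(1-t)\big(C(p)+t\,u_xu_x^T\big),\qquad u_x=v_x-\bar v(p).\tag{12}$$
The first lemma controls the effect of this update on the square root.

**Lemma 8.** *Let $K\succeq0$, $t>0$ and $h=\operatorname{tr}(K^2+tuu^T)^{1/2}-\operatorname{tr}K$. For every positive $\lambda\ge h$,*
$$t\,u^T(K+\lambda I)^{-1}u\le2h .$$

*Proof.* The matrix $\Delta=(K^2+tuu^T)^{1/2}-K$ is positive semidefinite, by operator monotonicity of the square root. Its trace is $h$, so $\Delta^2\preceq\lambda\Delta$. Since $tuu^T=K\Delta+\Delta K+\Delta^2$,
$$t\,u^T(K+\lambda I)^{-1}u\le\operatorname{tr}\big[\Delta(2K+\lambda I)(K+\lambda I)^{-1}\big]\le2h .\qquad∎$$

For $L>0$ and an integer $m\ge2$, call a possibly empty batch $S$ **$(L,m)$-saturated** if
$$\bar Q(S)+A\le L\quad\text{and}\quad\bar Q(S\cup\{x\})\le\bar Q(S)+L/m\quad\text{for all }x\in\mathcal X .$$

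**Lemma 9.** *Let $S$ be $(L,m)$-saturated and let $p$ be optimal for $S$ in (4). Put $K=C(p)^{1/2}$ and $\lambda=6L/m$. Then $\operatorname{tr}K\le L$ and*
$$u_x^T(K+\lambda I)^{-1}u_x\le12L\qquad\text{for all }x\in\mathcal X^+.\tag{13}$$
*Let $r\ge\log(k+1)$ be an integer, and let $\tau_r$ be the sum of the $r$ largest eigenvalues of $K$, padded with zeros if necessary. Then every $T$ of size $k$ satisfies*
$$W(T)\le9\sqrt{L(\tau_r+r\lambda)} .\tag{14}$$

*Proof.* First, $\tau:=\operatorname{tr}K=\bar Q(S)-\bar a(p)\le L$.

Mix $x$ into $p$ with weight $t=1/m$. This lowers $\bar a$ by at most $2tA$. Let $h$ be as in Lemma 8, with $u=u_x$. By (4), (12) and saturation,
$$\sqrt{1-t}\,(\tau+h)\le\tau+tL+2tA\le\tau+3tL .$$
Since $(1-t)^{-1/2}\le1+t$ for $t\le1/2$, we obtain $h\le t\tau+\frac92tL\le\lambda$. Lemma 8 now gives (13).

Enlarge the ambient dimension to at least $r$, and let $P$ project onto the span of $r$ leading eigenvectors of $K$. By (13),
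$$\langle u_x,Pg\rangle\le\sqrt{12L}\,\big|(K+\lambda I)^{1/2}Pg\big| .$$
The right-hand side does not depend on $x$, and its mean is at most $\sqrt{12L(\tau_r+r\lambda)}$.

The remaining eigenvalues of $K$ are at most $\tau_r/r$, so (13) also gives $|(I-P)u_x|^2\le12L(\tau_r+r\lambda)/r$. As $\log|T^+|\le r$,
$$\mathbb E\max_{x\in T^+}\langle u_x,(I-P)g\rangle\le\sqrt{24L(\tau_r+r\lambda)} .$$
Adding the two bounds proves (14). ∎

Saturated batches can be obtained from optimal ones by deleting a point. Suppose that the posterior is flat, that $S$ maximizes $\bar Q$ among sets of size $m\ge2$, and that $L=\bar Q(S)>0$. Normalize $v_0=0$, and take an optimal $\zeta$ with maximizing index $J$. Then
$$L=\sum_{x\in S}\mathbb E\big[\langle v_x,\zeta\rangle1_{\{J=x\}}\big].$$
Delete the point $x$ with the smallest term, and use the incumbent on the event $J=x$. The remaining batch $S'$ has $\bar Q(S')\ge L-L/m$. By optimality of $S$,
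$$S'\text{ is }(L,m)\text{-saturated}.\tag{15}$$

The last lemma replaces the batch size in Theorem 1 by the dimension, at the cost of a constant. Its proof gives an affine counterpart of the theorem of Tomczak-Jaegermann (1979) that the 2-summing norm of a rank-$r$ operator is determined, up to a constant, by $r$ vectors.

**Lemma 10.** *If the vectors $v_x$, $x\in S^+$, lie in $\mathbb R^r$ with $r\ge2$, then $\bar W(S)\le10\gamma_rW(S)$.*

*Proof.* Repeating points if necessary, assume that $|S|\ge r$. Regard $S$ as the candidate set of a flat posterior, and let $L$ be the largest value of $\bar W$ on its subsets of size $r$. If $L=0$, all the vectors coincide and there is nothing to prove. By Theorem 1, $L\le\gamma_rW(S)$.

Apply (15) and (13) with $m=r$. For every admissible $\zeta\in\mathbb R^r$,
$$\mathbb E\max_{x\in S^+}\langle u_x,\zeta\rangle\le\sqrt{12L}\;\mathbb E\big|(K+\lambda I)^{1/2}\zeta\big|\le\sqrt{12L(\operatorname{tr}K+r\lambda)}\le\sqrt{84}\,L .\qquad∎$$

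In the two proofs below, $r=\lceil\log(k+1)\rceil$ and $T$ is any batch of size $k$. Note that $2\le r\le k$ and $\gamma_r\asymp\sqrt{\log k/\log\log k}$.

***Proof of the upper bounds in Theorem 3.*** Let $S$ be a joint batch. Part 2 follows from $Q(T)\le\bar Q(S)$ and Corollary 2.

For part 1, let $L=\bar Q(S)$, which we may assume is positive. By Theorem 1, $L\le\gamma_kQ(S)$. Apply Lemma 9 with $m=k$ to the batch $S'$ of (15), and let $P$ be the projection in its proof.

We have $\tau_r=\operatorname{tr}(PC(p)P)^{1/2}$. By (4), this is at most the value of $\bar W$ for the projected vectors $Pv_x$, $x\in(S')^+$. Projection does not increase $W$, by Jensen's inequality. Lemma 10 therefore gives
$$\tau_r\le10\gamma_rQ(S).$$
Also $r\lambda\le6(r\gamma_k/k)\,Q(S)\lesssim Q(S)$. Substituting in (14),
$$Q(T)\lesssim\sqrt{\gamma_k\gamma_r}\;Q(S)\asymp(k/\log\log k)^{1/4}\,Q(S).\qquad∎$$

***Proof of the upper bound in Theorem 4.*** Let $L=\bar Q(G_r)+A$, which we may assume is positive. The first $r$ greedy gains sum to $\bar Q(G_r)$, so one of them is at most $L/r$. Each greedy gain is the largest available, so some $G_j$ with $j<r$ is $(L,r)$-saturated.

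By (14), $W(T)\le9\sqrt7\,L$. By (2) applied to $G_r$, we have $L\le2A+\gamma_r(Q(G_r)+A)$. Hence, for arbitrary means,
$$Q(T)\le A+W(T)\lesssim\gamma_r\big(Q(G_r)+A\big).$$

For a flat posterior $A=0$, and the bound follows from $Q(G_r)\le Q(G_k)$. For a $\beta$-plausible posterior, (3) and the choice of the first greedy point give, for every $x\in\mathcal X$,
$$|a_x|\lesssim_\beta Q(\{x\})\le\bar Q(\{x\})\le\bar Q(G_1)\lesssim_\beta Q(G_1).$$
Thus $A\lesssim_\beta Q(G_r)$, and $Q(T)\lesssim_\beta\gamma_rQ(G_r)\le\gamma_rQ(G_k)$. ∎
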